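# Limits to the fast construction of efficient composite likelihood equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite likelihood methods combine $m$ partial scores with scalar weights, and Huang and Ferrari (2017) proposed a convex criterion for choosing the weights quickly. This paper determines how much efficiency a fast choice can guarantee when the parameter has dimension $p>1$. Consider Gaussian linear models with univariate marginal sub-likelihoods and a known correlation matrix within $\rho<1$ of the identity in operator norm. Equal weights are known to have efficiency at least $1-\rho^2$ in every direction. We show that, when $p$ may grow, it is NP-hard to improve this guarantee by any fixed amount, even on models where some signed weights are almost fully efficient. Under the Unique Games Conjecture, the same threshold holds for the trace of the Godambe information and positive weights, if sub-likelihoods may involve groups of observations. When dependence is unrestricted, weights exceeding any attainable efficiency level can be found in time $(mp)^{O(p^2)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(p^2)$, even to tell efficiency near one from efficiency near zero. The lower bounds use sub-likelihoods with unequal information matrices, and do not apply to matrix-valued weights.

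## 1 Introduction

Likelihood inference is efficient, but in many multivariate problems the likelihood is too expensive to evaluate. Composite likelihood (CL) methods, which go back to Besag (1974) and Lindsay (1988), replace it by a weighted combination of low-dimensional likelihoods; see Varin et al. (2011) for a review. The weights affect the precision of the estimator, and the computational advantage survives only if they can be chosen cheaply.

Let $X$ be a random vector whose law depends on $\theta\in\mathbb R^p$. Write $u^{ML}$ for its score and $F=\operatorname{var}(u^{ML})$ for the Fisher information. Let $u_1,\dots,u_m$ be the scores of sub-vectors $S_1,\dots,S_m$, and put $I_j=\operatorname{var}(u_j)$. A composition rule $w\in\mathbb R^m$ defines the estimating function $u(w)=\sum_jw_ju_j$. Its sensitivity, variability and Godambe information are

$$K(w)=\sum_jw_jI_j,\qquad J(w)=\operatorname{var}\{u(w)\},\qquad \mathcal G(w)=K(w)J(w)^{+}K(w),$$

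where $J^+$ is the Moore–Penrose inverse.

Choosing $w$ to make $\mathcal G(w)$ large is regarded as difficult (Lindsay et al., 2011), and equal weights remain the usual default despite their possible inefficiency (Cox and Reid, 2004). Building on the least-squares criterion of Lindsay (1988), Huang and Ferrari (2017) minimize an empirical version of

$$Q_\lambda(w)=\tfrac12E\|u^{ML}-u(w)\|_2^2+\lambda\|w\|_1. \tag{1}$$

They study the convergence of the empirical rule to the minimizer $w_\lambda^*$, and regard $w_0^*$ as the optimal rule. Huang and Ferrari (2021) develop the method further, and Di Caterina and Ferrari (2021) and Casa et al. (2024) adapt it to parameters of growing dimension.

For $p=1$ the rule $w_0^*$ does maximize the Godambe information. In regression with correlated errors, signed scalar weights even reproduce generalized least squares when $p=1$ and the regressor has no zeros. Dette et al. (2016) use this fact, and pass to matrix weights when $p>1$. Pace et al. (2019) treat a scalar parameter of interest. These works leave open whether (1), or some better criterion, can quickly find efficient scalar weights for a whole parameter vector. We know of no earlier complexity lower bound for this problem.

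We answer the question in the worst case. The algorithm is given the exact model, so estimation of the score covariance plays no part.

1. **Equal weights give the best fast guarantee.** At dependence level $\rho<1$, equal weights have efficiency at least $1-\rho^2$ in every direction. Unless P = NP, no polynomial-time algorithm guarantees $1-\rho^2+\epsilon$, even when a signed rule of efficiency $1-\epsilon$ exists (Theorem 3.1 and Corollary 3.2). This holds for univariate Gaussian sub-likelihoods with $p$ growing.
2. **The threshold persists on average.** Under the Unique Games Conjecture, the threshold is the same for $\operatorname{tr}\mathcal G(w)$, even when the good rule is positive. Here the sub-likelihoods are multivariate (Theorem 3.3).
3. **The exponent is $p^2$.** With no bound on dependence, efficient rules can be found in time $(mp)^{O(p^2)}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis, the order of the exponent is optimal (Theorems 3.4 and 3.5).

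Section 2 describes the models and the main construction. Section 3 proves the results. Section 4 gives small examples, including one with $p=2$ in which $w_\lambda^*$ has efficiency zero for every $\lambda$. Section 5 concludes, and two combinatorial lemmas are proved in the appendix.

## 2 Main methodology

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $|\cdot|_\infty$ is the largest absolute entry, and $\preceq$ is the Loewner order. The vectors $e_1,e_2,\dots$ are the coordinate vectors.

### 2.1 Efficiency of a composition rule

We use two measures of efficiency relative to maximum likelihood:

$$\operatorname{eff}(w)=\lambda_{\min}\{F^{-1}\mathcal G(w)\},\qquad \operatorname{eff}_{\rm tr}(w)=\frac{\operatorname{tr}\mathcal G(w)}{\operatorname{tr}F}.$$

The first is the efficiency in the worst direction. The second is the normalized form of the target stated by Huang and Ferrari (2021). They satisfy $0\le\operatorname{eff}\le\operatorname{eff}_{\rm tr}\le1$, and neither changes when $w$ is multiplied by a nonzero constant.

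For a nonzero centered random variable $\phi$, let $R^2(\phi)$ be its squared multiple correlation with $u^{ML}$. The information identity gives $\operatorname{cov}\{u(w),u^{ML}\}=K(w)$. Hence $J\succeq KF^{-1}K$, and whenever $J$ is nonsingular,

$$\operatorname{eff}(w)=\min_{h\ne0}\frac{h^TKF^{-1}Kh}{h^TJh}=\min_{h\neq0}R^2\{h^Tu(w)\}. \tag{2}$$

In particular, $\operatorname{eff}(w)>0$ exactly when $K(w)$ is nonsingular. In that case $\operatorname{eff}$ is continuous at $w$, and the estimator has asymptotic covariance $V(w)=K^{-1}JK^{-1}$.

Our lower bounds concern the model

$$X\sim N_d(Z\theta,\Sigma), \tag{3}$$

where $Z$ has full column rank and $\Sigma\succ0$ is known. The sub-vectors $S_1,\dots,S_m$ partition $X$, and each has a nonzero score. We call the model *univariate* if every $S_j$ is a single coordinate. The CL estimator is then weighted least squares with diagonal weights.

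Let $\Sigma_0$ be the block-diagonal part of $\Sigma$ determined by the partition. The *dependence level* of the model is

$$\rho=\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|.$$

The following lemma is the classical Kantorovich bound for least squares (Watson, 1955; Marshall and Olkin, 1990).

**Lemma 2.1.** *If $\rho<1$, the rule $w=(1,\dots,1)^T$ has $\operatorname{eff}(w)\ge1-\rho^2$.*

*Proof.* Standardize the sub-vectors and reparametrize so that $\Sigma_0=I$ and $Z^TZ=I$. Then $K=I$, $J=Z^T\Sigma Z$ and $F=Z^T\Sigma^{-1}Z$. From $(\Sigma-I)^2\preceq\rho^2I$ we get $\Sigma+(1-\rho^2)\Sigma^{-1}\preceq2I$. Therefore $(1-\rho^2)F\preceq2I-J\preceq J^{-1}=\mathcal G$. ∎

### 2.2 Two-layer models

Let $0<\rho<1$. Let $U$ and $M$ be $q\times p$ matrices with $U^TU=I_p$ and $\|M\|\le\eta\le1$. Consider the Gaussian observations

$$Y_1=\theta+\varepsilon_1,\qquad Y_2=M\theta+\varepsilon_2,\qquad 
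\operatorname{var}\begin{pmatrix}\varepsilon_1\\ \varepsilon_2\end{pmatrix}=\begin{pmatrix}I_p&-\rho U^T\\-\rho U&I_q\end{pmatrix}. \tag{4}$$

When $\eta$ is small, the second layer says little about $\theta$ by itself. It is useful as a control variate for the first layer, provided it enters with the right sign and size.

**Lemma 2.2.** *In model (4), $F=(1-\rho^2)^{-1}I+O(\eta)$ in operator norm. Every nonzero $\phi=x^T\varepsilon_1+y^T\varepsilon_2$ satisfies*

$$R^2(\phi)=\frac{(1-\rho^2)\|x\|^2}{(1-\rho^2)\|x\|^2+\|y-\rho Ux\|^2}+O(\eta). \tag{5}$$

*The implied constants depend only on $\rho$.*

*Proof.* The covariance matrix in (4) has eigenvalues in $[1-\rho,1+\rho]$, and the upper left block of its inverse is $(1-\rho^2)^{-1}I$. This gives the expansion of $F$. Since $F\succeq I/2$, we also have $F^{-1}=(1-\rho^2)I+O(\eta)$.

The denominator in (5) equals $\operatorname{var}(\phi)$. Scale $\phi$ so that this is one; then $\|x\|^2+\|y\|^2\le(1-\rho)^{-1}$. As $\operatorname{cov}(u^{ML},\phi)=x+M^Ty$,

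$$R^2(\phi)=(x+M^Ty)^TF^{-1}(x+M^Ty)=(1-\rho^2)\|x\|^2+O(\eta).\qquad∎$$

### 2.3 Computational aspects

An algorithm receives the rational matrices $Z$ and $\Sigma$ together with the partition. We write $L$ for the bit length of the input. The Exponential Time Hypothesis (ETH) states that 3-SAT formulas of size $n_0$ cannot be decided in time $2^{o(n_0)}$ (Impagliazzo et al., 2001).

The sign choices in (4) will encode the following problem. A *star system* has two disjoint sets of $\pm1$-valued variables, called *hubs* and *tips*, and a list of *stars*. A star consists of a hub $c$ and some *arms*. Each arm $a$ joins $c$ to a tip $l$ and carries a sign $b_a\in\{\pm1\}$. An assignment $\sigma$ *breaks* the arm if $\sigma_c\sigma_lb_a=-1$.

Call the system *$k$-regular* if:

- each star has either one or $k$ arms;
- no hub and tip are joined by more than one arm in the whole system;
- each tip lies on one or two arms;
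- the number of stars at each hub is a power of four.

Lemma A.1 shows that, for every fixed $k\ge2$, it is NP-hard to distinguish the following two cases.

- **(Y)** Some assignment breaks at most a fraction $1/k$ of the arms of each star.
- **(N)** Every assignment breaks all the arms of some star.

## 3 Properties

### 3.1 Optimality of equal weights among fast rules

**Theorem 3.1.** *Fix rational numbers $0<\rho<1$ and $0<\epsilon<\rho^2/2$. For univariate models (3) with dependence level $\rho$, and with $p$ part of the input, it is NP-hard to distinguish the cases*

*(a) some $w\in\mathbb R^m$ has $\operatorname{eff}(w)\ge1-\epsilon$;*

*(b) every $w\in\mathbb R^m$ has $\operatorname{eff}(w)\le1-\rho^2+\epsilon$.*

*Under ETH, there is a constant $C=C(\rho,\epsilon)$ such that no algorithm distinguishes them in time $2^{m/(\log m)^C}$.*

*Proof.* Let $k$ be a large perfect square and $\eta$ a small positive rational. Both will depend only on $\rho$ and $\epsilon$. Take a $k$-regular star system.

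*The model.* Index the coordinates of $\theta$ and $Y_1$ by the stars, and group them into blocks according to their hubs. Give each tip a block of four coordinates of $Y_2$, and assign a different coordinate of that block to each of its arms. If star $g$ has $k_g$ arms, put

$$U_{ag}=k_g^{-1/2},\qquad M_{ag}=\eta\,b_a\,k_g^{-1/2}\qquad\text{for each arm }a\text{ of }g,$$

and set all other entries to zero. The columns have disjoint supports, so $U^TU=I$ and $\|M\|=\eta$.

Every block has size $4^r$ for some $r\geq0$. The normalized Sylvester–Hadamard matrix of this size is symmetric and orthogonal, with entries $\pm2^{-r}$. Let $H_1$ and $H_2$ be the block-diagonal matrices formed from these matrices on the two layers. The observed vector is

$$X=(H_1Y_1,\;H_2Y_2),$$

with one sub-likelihood for each coordinate. Its covariance $\Sigma$ has unit diagonal and satisfies $\|\Sigma-I\|=\rho$. The design and covariance are rational. No row of the design is zero, because the arms at a tip belong to different stars.

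Split $w=(w^{(1)},w^{(2)})$ by layer and put $W_i=H_i\operatorname{diag}(w^{(i)})H_i$. Then

$$u(w)=W_1\varepsilon_1+M^TW_2\varepsilon_2.$$

Suppose that $w$ has no zero entries, and let $T=W_2MW_1^{-1}$. The variables $h^Tu(w)$ are exactly those of the form $x^T\varepsilon_1+(Tx)^T\varepsilon_2$. By (2) and (5),

$$\operatorname{eff}(w)=\frac{1-\rho^2}{1-\rho^2+\|T-\rho U\|^2}+O(\eta), \tag{6}$$

uniformly in $w$ and in the size of the system.

*Case (Y).* Let $\sigma$ be an assignment as in (Y). Use the weight $\sigma_c$ throughout the block of hub $c$, and the weight $\rho\sigma_l/\eta$ throughout the block of tip $l$. Then $T_{ag}=\rho U_{ag}$ on unbroken arms and $T_{ag}=-\rho U_{ag}$ on broken arms, while all other entries vanish. The columns of $T-\rho U$ have disjoint supports and squared norms at most $4\rho^2/k$. Thus

$$\operatorname{eff}(w)\ge1-\frac{4\rho^2}{k(1-\rho^2)}-O(\eta),$$

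which gives (a) for large $k$ and small $\eta$.

*Case (N).* By continuity, it is enough to bound $\operatorname{eff}(w)$ when $w$ has no zero entries. Let $\alpha_c$ be the average of $1/w_j$ over the block of hub $c$, and let $\beta_l$ be the average of $w_j$ over the block of tip $l$. The entries of a Hadamard block have equal magnitude. Hence every diagonal entry of $W_1^{-1}$ in block $c$ is $\alpha_c$, and every diagonal entry of $W_2$ in block $l$ is $\beta_l$.

Let $a$ be an arm of star $g$, joining $c$ to $l$. In the sum

$$T_{ag}=\sum_{a',g'}(W_2)_{aa'}M_{a'g'}(W_1^{-1})_{g'g},$$

a nonzero term requires that $a'$ lie in block $l$, that $g'$ lie in block $c$, and that $a'$ be an arm of $g'$. Only one arm joins $c$ to $l$, so $(a',g')=(a,g)$. Consequently

$$T_{ag}=\eta\,\alpha_c\beta_lb_a\,k_g^{-1/2}.$$

Assign to each hub the sign of $\alpha_c$ and to each tip the sign of $\beta_l$, choosing arbitrarily at zero. By (N), some star $g$ has all its arms broken. Then $T_{ag}\le0$ on each of these arms, and

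$$\|T-\rho U\|^2\ge\sum_{a\text{ arm of }g}\bigl(T_{ag}-\rho k_g^{-1/2}\bigr)^2\ge\rho^2.$$

Equation (6) gives $\operatorname{eff}(w)\le1-\rho^2+O(\eta)$, which is (b) for small $\eta$.

The construction takes polynomial time, and $m$ is at most a constant times the number of arms. By Lemma A.1, a formula of size $n_0$ therefore yields a model with $m\le n_0(\log n_0)^{C_0}$. Taking $C=C_0+1$ proves the assertion under ETH. ∎

**Corollary 3.2.** *Let $\rho$ and $\epsilon$ be as above, and suppose P ≠ NP. Every polynomial-time algorithm that returns a rational composition rule has efficiency at most $1-\rho^2+\epsilon$ on some univariate model of dependence level $\rho$ that admits a rule of efficiency at least $1-\epsilon$.*

*Proof.* By (2), for $t>0$,

$$\operatorname{eff}(w)>t\quad\Longleftrightarrow\quad \Delta_t(w):=K(w)F^{-1}K(w)-tJ(w)\succ0. \tag{7}$$

This can be checked in polynomial time. An algorithm violating the corollary, followed by this check with $t=1-\rho^2+\epsilon$, would distinguish (a) from (b). ∎

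Together with Lemma 2.1, the corollary identifies $1-\rho^2$ as the exact worst-case guarantee available in polynomial time. It covers every change of norm, penalty or tuning in (1) that leaves the procedure polynomial. Randomized algorithms with a constant probability of success are covered too, unless NP = RP. Access to polynomially many observations does not help, since these can be simulated from $Z$ and $\Sigma$.

### 3.2 The trace criterion and positive weights

Theorem 3.1 concerns the worst direction, and its efficient rules have mixed signs. With multivariate sub-likelihoods, both features can be removed by encoding the problem in the magnitudes of the weights.

We use the following theorem of O'Donnell et al. (2011). Assume the Unique Games Conjecture (Khot, 2002). For every $\delta>0$ there is an integer $c_0$ with the following property. Given equations $x_i-x_j=c$ with integer constants $|c|\le c_0$, it is NP-hard to distinguish whether some integer assignment satisfies a fraction at least $1-\delta$ of them, or every integer assignment satisfies a fraction at most $\delta$.

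We may take the equations to be unweighted, by repeating them. We may also take $i\ne j$, since the status of an equation with $i=j$ does not depend on the assignment.

**Theorem 3.3.** *Assume the Unique Games Conjecture, and fix rational numbers $0<\rho<1$ and $0<\epsilon<\rho^2/2$. Consider models (3) of dependence level $\rho$, with $p$ part of the input, in which each $S_j$ may have any number of independent coordinates. It is NP-hard to distinguish the cases*

*(a) some rule with positive entries has $\operatorname{eff}_{\rm tr}(w)\ge1-\epsilon$;*

*(b) every $w\in\mathbb R^m$ has $\operatorname{eff}_{\rm tr}(w)\le1-\rho^2+\epsilon$.*

*Proof.* Take $\delta=\epsilon/16$ and a system of $p$ equations as above. Let $\Lambda\ge4$ be a large integer depending on $\rho$ and $\epsilon$. Use model (4) with $U=I_p$ and $M$ diagonal. If equation $g$ is $x_i-x_j=c_g$, put

$$M_{gg}=\Lambda^{-(c_g+c_0+1)}\le\Lambda^{-1}.$$

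For each variable $j$, form a sub-vector from the $Y_{1g}$ whose equations have $j$ as second variable, and call its weight $\alpha_j$. For each variable $i$, form a sub-vector from the $Y_{2g}$ whose equations have $i$ as first variable, and call its weight $\beta_i$. Omit empty sub-vectors. The dependence level is $\rho$.

Coordinate $g$ of $u(w)$ is $\alpha_j\varepsilon_{1g}+\beta_iM_{gg}\varepsilon_{2g}$, and the matrices $F$, $K$ and $J$ are diagonal. Lemma 2.2 gives

$$\operatorname{eff}_{\rm tr}(w)=\frac1p\sum_g\psi(t_g)+O(\Lambda^{-1}),\qquad
t_g=\frac{\beta_iM_{gg}}{\rho\,\alpha_j},\qquad
\psi(t)=\frac{1-\rho^2}{1-\rho^2+\rho^2(t-1)^2}.$$

When $\alpha_j=0$, we read $t_g=\infty$ and $\psi(t_g)=0$.

Suppose that $x$ satisfies a fraction at least $1-\delta$ of the equations. Take $\alpha_j=\Lambda^{x_j}$ and $\beta_i=\rho\Lambda^{x_i+c_0+1}$. Then $t_g=1$ on every satisfied equation, and (a) follows for large $\Lambda$.

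Now suppose that no assignment satisfies more than a fraction $\delta$, and fix $w$. Call $g$ *good* if $\Lambda^{-1/2}\le t_g\le\Lambda^{1/2}$. Every other equation has $\psi(t_g)\le1-\rho^2+O(\Lambda^{-1/2})$. Put

$$a_j=\log_\Lambda|\alpha_j|,\qquad b_i=\log_\Lambda|\beta_i/\rho|-c_0-1,$$

using the value zero when a weight is zero or absent. A good equation satisfies $|b_i-a_j-c_g|\le1/2$.

Draw $\omega$ uniformly from $[0,1)$. For each $i$, use an independent fair coin to set $x_i$ equal to $\lfloor a_i+\omega\rfloor$ or $\lfloor b_i+\omega\rfloor$. For a good equation, the coins select $b_i$ and $a_j$ with probability $1/4$. Given this, the two integer parts differ by $c_g$ with probability at least $1/2$. Each good equation is thus satisfied with probability at least $1/8$, so at most a fraction $8\delta$ of the equations are good. Hence

$$\operatorname{eff}_{\rm tr}(w)\le1-\rho^2+8\delta+O(\Lambda^{-1/2}),$$

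which gives (b). ∎

Equal weights have $\operatorname{eff}_{\rm tr}\ge1-\rho^2$ by Lemma 2.1, so this threshold is also exact. The conjecture enters only through the hardness of the integer equations.

### 3.3 The cost of efficiency for a fixed parameter dimension

Huang and Ferrari (2017) keep $p$ fixed while $m$ grows. In that regime efficient rules can be found in polynomial time, and we determine the order of the exponent. The upper bound holds for arbitrary partial scores. It is an instance of the principle that problems involving few quadratic forms are tractable (Barvinok, 1993; Grigoriev and Pasechnik, 2005). We give a direct proof because it shows how (1) has to be modified.

We need one result from real algebraic geometry. Given $a$ strict polynomial inequalities of degree at most $b$ in $c$ real variables, with integer coefficients of at most $\ell$ bits, one can decide solvability in time $(ab)^{O(c)}\ell^{O(1)}$. A real algebraic solution, if there is one, can be found within the same bound (Renegar, 1992; Basu et al., 2006, Chapter 13).

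**Theorem 3.4.** *Suppose that $u_1,\dots,u_m$ are linearly independent random vectors. Given rational $F\succ0$, $\operatorname{cov}(u_j,u_k)$ and $t>0$, of total bit length $L$, one can decide in time $(mp)^{O(p^2)}L^{O(1)}$ whether some rule has $\operatorname{eff}(w)>t$. If so, such a rule, with real algebraic entries, can be found within the same bound.*

*Proof.* By (7), we seek $w$ with $\Delta_t(w)\succ0$. Suppose that $w_0$ is a solution, and let $\mathcal A=\{w:K(w)=K(w_0)\}$. The solutions in $\mathcal A$ form a relatively open set. It is bounded because $\operatorname{tr}J(w)$ is a positive definite quadratic form. The function $\det\Delta_t$ vanishes on its relative boundary, and so attains a maximum at some solution $w_1\in\mathcal A$.

Put $\Omega=\Delta_t(w_1)^{-1}$. Stationarity of $\log\det\Delta_t$ shows that $w_1$ is stationary on $\mathcal A$ for the strictly convex quadratic

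$$\operatorname{tr}\{\Omega J(w)\}=w^TS_\Omega w,\qquad (S_\Omega)_{jk}=E(u_j^T\Omega u_k).$$

Let the rows of a matrix $A$ be a maximal linearly independent subset of the linear forms $w\mapsto K(w)_{ab}$. There are at most $\min\{m,p(p+1)/2\}$ rows. With $x=Aw_0$, the vector $w_1$ and a multiplier $\mu$ solve the nonsingular system

$$S_\Omega w+A^T\mu=0,\qquad Aw=x.$$

By Cramer's rule, $w_1$ is a nonzero multiple of a vector $P(x,\Omega)$ of polynomials of degree at most $2m$.

Since $\Delta_t$ is homogeneous of degree two, a solution exists if and only if $\Delta_t\{P(x,\Omega)\}\succ0$ for some $x$ and symmetric $\Omega$. In terms of leading principal minors, this is a system of $p$ strict inequalities of degree at most $4mp$ in at most $p(p+1)$ variables. Its coefficients can be computed by interpolation within the stated time. The quoted algorithm finishes the proof. ∎

On $\mathcal A$, the quantity $\operatorname{tr}\{\Omega J(w)\}$ differs by a constant from $E[\{u^{ML}-u(w)\}^T\Omega\{u^{ML}-u(w)\}]$. Score-distance minimization therefore does produce efficient rules, once the sensitivity matrix is fixed and the norm is chosen correctly. The cost lies in the search for these two matrices. The next theorem shows that no other approach has an exponent of smaller order.

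**Theorem 3.5.** *Fix a rational $0<\epsilon<1/2$. For univariate models (3), with no restriction on the dependence level, it is NP-hard to distinguish the cases*

*(a) some rule with positive entries has $\operatorname{eff}(w)\ge1-\epsilon$;*

*(b) every $w\in\mathbb R^m$ has $\operatorname{eff}(w)<\epsilon$.*

*Under ETH, no algorithm distinguishes them in time $f(p)\,m^{o(p^2)}L^{O(1)}$, for any computable function $f$.*

*Proof.* We reduce from deciding whether a graph on $N$ vertices has a clique of size $s^2$, where $s\geq2$. Set

$$p=2s,\qquad \tau=\frac1{2sN},\qquad \mathcal D=\{e_1,\dots,e_p\}\cup\{e_i+e_{s+j}:1\le i,j\le s\}.$$

Lemma A.2 supplies a variable vector $v\in\mathbb R^D$, whose coordinates include numbers $\kappa_a$ for $a\in\mathcal D$. It also supplies the matrix $A(v)=\sum_a\kappa_aaa^T$ and a $p\times q$ matrix $B(v)$, both linear in $v$. Let $\gamma_1=\lceil2sq/\epsilon\rceil$ and $m=|\mathcal D|D$, and define successively

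$$C=\frac{2\gamma_1}{\epsilon},\quad \delta=\frac{\tau}{100sC^2N^2},\quad \gamma_2=\frac{\epsilon\delta}{4s},\quad \Lambda=\frac{8p^2DC^2}{\delta},\quad \nu=\frac{\epsilon\gamma_2}{4m}.$$

Put $\Gamma=\operatorname{diag}(\gamma_1^2I_s,\gamma_2^2I_s)$.

*The model.* For each $a\in\mathcal D$ and each coordinate $t$ of $v$, take an observation

$$X_{a,t}=a^T(\theta+\Gamma^{1/2}\xi_0)+b_{a,t}^T\xi+\nu\zeta_{a,t}.$$

Here $\xi_0$, $\xi$ and $\zeta$ are independent standard normal vectors, and the loadings $b_{a,t}$ are chosen below. We absorb the known marginal variances into the weights, which does not change their signs.

For each $a$, identify the weights $(w_{a,t})_t$ with a vector $v^a\in\mathbb R^D$ through the linear bijection

$$\sum_tw_{a,t}=\kappa_a(v^a),\qquad w_{a,t}=\frac{\kappa_a(v^a)}D+\frac{\tau}{D^2}\,v^a_t\quad\text{for each coordinate }t\text{ other than }\kappa_a.$$

If $v^a\in[0,1]^D$ and $\kappa_a(v^a)\ge\tau$, all these weights lie in $(0,1]$. We have

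$$u(w)=K\Gamma^{1/2}\xi_0+\widetilde B\xi+\nu\sum_{a,t}w_{a,t}\,a\,\zeta_{a,t},\qquad K=\sum_a\kappa_a(v^a)aa^T,$$

where $\widetilde B=\sum_aa\,(\sum_tw_{a,t}b_{a,t})^T$.

By choice of the loadings, each coordinate of $\sum_tw_{a,t}b_{a,t}$ can be made any prescribed linear form in $v^a$. Choose them so that $\widetilde B=[B^\circ,B']$, where the $i$th row of $B^\circ$ is the $i$th row of $B(v^{e_i})$, and $B'$ has the columns

$$\Lambda\bigl\{(e_i+e_{s+j})\,v_t^{e_i+e_{s+j}}-e_i\,v_t^{e_i}-e_{s+j}\,v_t^{e_{s+j}}\bigr\} \tag{8}$$

for all $i,j\le s$ and all $t$. If all the $v^a$ equal one vector $v$, then $K=A(v)$, $B^\circ=B(v)$ and $B'=0$. Whenever $K$ is nonsingular,

$$V(w)=\Gamma+K^{-1}\widetilde B\widetilde B^TK^{-1}+\nu^2K^{-1}\Bigl(\sum_{a,t}w_{a,t}^2aa^T\Bigr)K^{-1}. \tag{9}$$

*The maximum likelihood benchmark.* We claim that

$$F^{-1}\succeq\Gamma,\qquad (F^{-1})_{ii}\le3\Gamma_{ii}\quad(1\le i\le p). \tag{10}$$

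The first inequality holds because the error of every linear unbiased estimator is $\Gamma^{1/2}\xi_0$ plus an independent term.

For the second, let every $v^a$ equal the vector $v$ with $\kappa_{e_i}=1$ and all other coordinates zero. Then $K=e_ie_i^T$ and $|w|_\infty\le1$. The statistic $\sum w_{a,t}(e_i^Ta)X_{a,t}$ is unbiased for $\theta_i$, with variance at most

$$\Gamma_{ii}+\|e_i^TB(v)\|^2+m\nu^2.$$

The middle term is at most $q\le\gamma_1^2$ if $i\le s$. It is zero if $i>s$, by Lemma A.2(iii). Since $m\nu^2\le\gamma_2^2$, the Gauss–Markov theorem gives (10).

*A clique gives (a).* Let every $v^a$ equal the vector in Lemma A.2(i). The weights are positive and $\|K^{-1}\|\le2$. The matrix $K^{-1}\widetilde B$ vanishes in its last $s$ rows, and has at most $sq$ nonzero entries, all bounded by one. Thus (9) gives

$$V(w)\preceq\Gamma+\operatorname{diag}(sqI_s,0)+8m\nu^2I\preceq(1+\epsilon)\Gamma\preceq(1+\epsilon)F^{-1}.$$

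Hence $\operatorname{eff}(w)\ge1-\epsilon$.

*Failure of (b) gives a clique.* Suppose that $\operatorname{eff}(w)\ge\epsilon$, and scale $w$ so that $|K|_\infty=1$. By (10), $V(w)_{ii}\le3\Gamma_{ii}/\epsilon$. By (9), the entries of $K^{-1}\widetilde B$ are therefore bounded by $C$ in the first $s$ rows, and by $2\gamma_2/\epsilon=\delta/(2s)$ in the last $s$ rows. In particular $|\widetilde B|_\infty\le pC$.

The columns (8) now show that $v^{e_i+e_{s+j}}$ is within $pC/\Lambda$ of both $v^{e_i}$ and $v^{e_{s+j}}$ in every coordinate. At most four such comparisons connect any $v^a$ to $v:=v^{e_1}$. The linear forms in $A$ and $B$ have coefficients bounded by one, so

$$|K-A(v)|_\infty,\ |B^\circ-B(v)|_\infty\le\frac{4pDC}{\Lambda}=\frac{\delta}{2pC}.$$

Write $K^{-1}B^\circ=\binom{P}{P'}$ in blocks of $s$ rows. Then

$$B(v)-A(v)\binom P0=\{B(v)-B^\circ\}+\{K-A(v)\}\binom P0+K\binom0{P'}.$$

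The entries of the right side are at most $(1+sC)\delta/(2pC)+\delta/2\le\delta$ in absolute value. Also $1/2\le|A(v)|_\infty\le2$. Lemma A.2(ii) yields a clique.

*Running time.* The model is rational and can be built in time $(pN)^{O(1)}$, which proves NP-hardness. Under ETH, cliques of size $k$ cannot be detected in time $f(k)N^{o(k)}$ (Chen et al., 2006). Adding vertices adjacent to all others makes $k$ a square $s^2=O(k)$. Since $p^2=4s^2$, the last assertion follows. ∎

## 4 Examples for special families of models

### 4.1 A model in which score-distance minimization loses a parameter

The failure of (1) can be seen without any complexity assumption. Let $0<\rho<1$ and

$$X_1=\theta_1+\varepsilon_1,\qquad X_2=\tfrac\rho2\theta_1+\varepsilon_2,\qquad X_3=\tfrac\rho2\theta_2+\varepsilon_3.$$

The errors are jointly normal with unit variances, $\operatorname{corr}(\varepsilon_1,\varepsilon_2)=\rho$, and $\varepsilon_3$ is independent of the others. Take $S_1=X_1$ and $S_2=(X_2,X_3)$, so that the dependence level is $\rho$. Then $u_1=(\varepsilon_1,0)^T$ and $u_2=\frac\rho2(\varepsilon_2,\varepsilon_3)^T$.

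Up to a constant, (1) equals $\frac12w^TSw-w^T\operatorname{diag}(S)+\lambda\|w\|_1$, where

$$S=\begin{pmatrix}1&\rho^2/2\\ \rho^2/2&\rho^2/2\end{pmatrix}\succ0.$$

For $0\le\lambda\le1$, the point $w=(1-\lambda,0)^T$ gives $\operatorname{diag}(S)-Sw=(\lambda,\lambda\rho^2/2)^T$. It therefore satisfies the Karush–Kuhn–Tucker conditions. For $\lambda\geq1$ the minimizer is zero.

Thus the criterion discards the only sub-likelihood that involves $\theta_2$, and $\operatorname{eff}(w_\lambda^*)=0$ for every $\lambda\ge0$. Equal weights have efficiency at least $1-\rho^2$. The rule $w=(1-\rho^2/2,-1)^T$ has efficiency one, because each coordinate of $u(w)$ is a nonzero multiple of the corresponding coordinate of $u^{ML}$.

### 4.2 Two parameters with conflicting signs

Take model (4) with $U=I_2$, $M=\eta\operatorname{diag}(1,-1)$, $S_1=Y_1$ and $S_2=Y_2$. The coordinates of $u(w)$ are

$$w_1\varepsilon_{11}+\eta w_2\varepsilon_{21},\qquad w_1\varepsilon_{12}-\eta w_2\varepsilon_{22}.$$

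In one of them, the two coefficients have a nonpositive product. By (5), every rule has efficiency at most $1-\rho^2+O(\eta)$.

This is the smallest instance of the obstruction in Theorem 3.1. Here the conflict is visible at once. In a large star system, deciding whether it can be avoided is NP-hard.

## 5 Conclusion and final remarks

For a scalar parameter, a convex program finds the best composition rule. For a vector parameter of growing dimension, and at any fixed dependence level $\rho<1$, no polynomial-time method improves on the worst-case guarantee of equal weights unless P = NP. This parallels the approximation resistance discovered by Håstad (2001), in which a random assignment gives the best efficient guarantee for certain constraint satisfaction problems. Here equal weights take the place of the random assignment, and the threshold is the Kantorovich constant.

The results also indicate which assumptions a positive theory could use. If all the $I_j$ are equal, then $K(w)=(\sum_jw_j)I_1$, and maximizing efficiency subject to $\sum_jw_j=1$ is a convex problem. This covers a literal reading of the simplifying assumption $f_1=\dots=f_m$ in Huang and Ferrari (2017). It does not cover the general setting of Huang and Ferrari (2021), where the sub-models may differ. Alternatively, one can allow matrix weights. In model (3) these recover generalized least squares in polynomial time, although the resulting equations need not come from a weighted sum of log-likelihoods.

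Our hard models are constructed for the purpose, and the theorems do not rule out good performance of (1) in particular applications. Two questions remain open here. The first is whether Theorem 3.1 holds when the efficient rule is required to be positive. The second is whether a fixed bound $\rho<1$ permits approximation in time $f(p)L^{O(1)}$, since Theorem 3.5 uses unrestricted dependence.

## Appendix

The first lemma uses the long code of Bellare et al. (1998) and the sensitivity bound of Simon (1983). Decoding from functions that depend on few coordinates follows Austrin et al. (2017).

A *Label Cover* instance is a bipartite graph with a finite alphabet $\mathcal L_v$ at each vertex and a map $\pi_{uv}:\mathcal L_u\to\mathcal L_v$ on each edge, directed from left to right. A labeling $\ell$ satisfies an edge if $\pi_{uv}(\ell_u)=\ell_v$. We use Theorem 1.2 of Bafna et al. (2024). For each $\delta>0$, a 3-SAT formula of size $n_0$ can be transformed in polynomial time into an instance of size at most $n_0(\log n_0)^{C(\delta)}$, with alphabets of size bounded in terms of $\delta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.

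**Lemma A.1.** *Fix $k\ge2$. A polynomial-time reduction maps 3-SAT formulas of size $n_0$ to $k$-regular star systems with at most $n_0(\log n_0)^{O_k(1)}$ arms. Satisfiable formulas give case (Y), and unsatisfiable formulas give case (N).*

*Proof.* Take Label Cover with $\delta<1/(k4^k)$. At first we let a variable serve as both hub and tip. Introduce a variable $f_v(x)$ for each vertex $v$ and each $x\in\{\pm1\}^{\mathcal L_v}$. Write $x^i$ for $x$ with coordinate $i$ reversed. Include the following stars.

1. For each $v$ and $x$, a one-arm star from $f_v(x)$ to $f_v(-x)$, with sign $-1$.
2. For each edge $uv$ and each $x\in\{\pm1\}^{\mathcal L_v}$, a one-arm star from $f_v(x)$ to $f_u(x\circ\pi_{uv})$, with sign $+1$.
3. For each $v$, $x$ and $k$-element set $\mathcal I\subseteq\mathcal L_v$, a star with hub $f_v(x)$ and tips $f_v(x^i)$, $i\in\mathcal I$, with all signs $+1$.

If $\ell$ satisfies every edge, set $f_v(x)=x_{\ell_v}$. This breaks no arm of the first two types, and at most one arm in each star of the third type. So (Y) holds.

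Conversely, suppose that an assignment leaves an unbroken arm in every star. Then each $f_v$ is odd, and $f_v(x)=f_u(x\circ\pi_{uv})$ on each edge. Moreover, at every $x$, fewer than $k$ coordinates $i$ are *sensitive*, meaning that $f_v(x^i)\ne f_v(x)$.

Let $\mathcal R_v$ be the set of coordinates on which $f_v$ depends. It is nonempty because $f_v$ is odd. We recall Simon's argument that $|\mathcal R_v|\le k4^k$.

Put $r=|\mathcal L_v|$, and for $i\in\mathcal R_v$ let $\mathcal B_i$ be the nonempty set of points at which $i$ is sensitive. If $x\in\mathcal B_i$ and $j$ is sensitive at neither $x$ nor $x^i$, then $x^j\in\mathcal B_i$. So each point of $\mathcal B_i$ has at least $r-2k$ neighbors in $\mathcal B_i$. A nonempty subset of the cube with minimum degree at least $t$ has at least $2^t$ points, by induction after splitting along a nonconstant coordinate. Therefore

$$|\mathcal R_v|\,2^{r-2k}\le\sum_i|\mathcal B_i|\le k2^r,$$

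which is the required bound.

The edge identity implies $\mathcal R_v\subseteq\pi_{uv}(\mathcal R_u)$. Choose the labels independently and uniformly from the sets $\mathcal R_v$. Each edge is then satisfied with probability at least $1/(k4^k)>\delta$, so the formula is satisfiable. Thus unsatisfiable formulas give (N).

It remains to make the system regular. Declare all the original variables to be hubs. For each arm from $c$ to $l$, create a new tip $l'$ and redirect the arm to $l'$. Add a one-arm star from $l$ to $l'$, with sign $+1$. Since $c\ne l$, no hub and tip are joined twice. Finally, add one-arm stars with new tips until the number of stars at each hub is a power of four.

An assignment as in (Y) extends without breaking any added arm. An assignment leaving an unbroken arm in every star must give $l'$ the value of $l$. Both cases are therefore preserved. The number of arms is at most a constant, depending on $k$, times the size of the Label Cover instance. ∎

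**Lemma A.2.** *Consider a simple graph on $\{1,\dots,N\}$ with at least one edge, and let $s\ge2$. Define $p$, $\tau$ and $\mathcal D$ as in the proof of Theorem 3.5. In time $(pN)^{O(1)}$ one can construct a variable vector $v\in\mathbb R^D$, including coordinates $\kappa_a$ for $a\in\mathcal D$, and a $p\times q$ matrix $B(v)$ of linear forms with rational coefficients in $[-1,1]$. With $A(v)=\sum_a\kappa_aaa^T$, they have the following properties.*

*(i) If there is a clique of size $s^2$, then some $v\in[0,1]^D$ has all $\kappa_a\ge\tau$, $A(v)\succeq I/2$, and $B(v)=A(v)\binom P0$ for an $s\times q$ matrix $P$ with $|P|_\infty\le1$.*

*(ii) Let $C\ge1$ and $\delta=\tau/(100sC^2N^2)$. Suppose that $1/2\le|A(v)|_\infty\le2$ and $|B(v)-A(v)\binom P0|_\infty\le\delta$ for some $v$ and some $s\times q$ matrix $P$ with $|P|_\infty\le C$. Then there is a clique of size $s^2$.*

*(iii) If the only nonzero coordinate of $v$ is $\kappa_{e_i}$ with $i>s$, then the last $s$ rows of $B(v)$ vanish.*

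*Proof.* The upper left $s\times s$ block of $A(v)$ is diagonal, and $A(v)_{s+j,i}=\kappa_{e_i+e_{s+j}}$. Every column of $B(v)$ will have the form $\binom{ye_i}{z}$, where $i\le s$, $y$ is a linear form, and $z$ has $s$ entries. Each entry of $z$ not specified below is a new coordinate of $v$. There are two kinds of columns.

- For every entry $y$ of $A(v)$ and every $i\le s$, include a column $\binom{ye_i}z$.
- For every pair of distinct cells $(i,j),(i',j')\in\{1,\dots,s\}^2$, introduce forms $y_{gh}$ indexed by the ordered pairs of adjacent vertices. All but one are new coordinates, and the last is defined by $\sum y_{gh}=A(v)_{11}$. For each $(g,h)$, include a column $\binom{y_{gh}e_i}z$ with $z_j=g\tau y_{gh}$, and a column $\binom{y_{gh}e_{i'}}{z'}$ with $z'_{j'}=h\tau y_{gh}$.

In the situation of (iii), all new coordinates and $A(v)_{11}$ vanish. Hence all the $y_{gh}$ vanish, which proves (iii).

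For (i), place the vertices of the clique in the cells, with vertex $g(i,j)$ in cell $(i,j)$. Put $\kappa_{e_i+e_{s+j}}=\tau g(i,j)$, which lies in $[\tau,1/(2s)]$. Choose the remaining $\kappa_a$ so that $A(v)$ has unit diagonal. These lie in $[1/2,1]$, so $A(v)\succeq I/2$.

For each pair of cells, let $y_{gh}$ be one when $(g,h)$ is the pair of vertices in those cells, and zero otherwise. The free entries of each column $\binom{ye_i}z$ can now be chosen in $[0,1]$ so that the column equals $yA(v)e_i$. This proves (i).

For (ii), put $d_i=A(v)_{ii}$ for $i\le s$. Consider row $i$ of the column of the first kind in which $y$ is a largest entry of $A(v)$ in absolute value. It gives $1/2\le C|d_i|+\delta$, so $|d_i|\ge1/(4C)$. Define $x_{ij}=A(v)_{s+j,i}/d_i$.

Take a column $\binom{ye_i}z$ of the second kind, with $z_j=g\tau y$, and let $\pi$ be the corresponding column of $P$. Its first $s$ rows give

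$$|\pi-(y/d_i)e_i|_\infty\le4C\delta.$$

Row $s+j$ then gives

$$|(g\tau-x_{ij})\,y|\le\delta+8sC\delta\le9sC\delta.$$

For each pair of cells, the forms $y_{gh}$ sum to $d_1$. Some ordered pair of adjacent vertices therefore has $|y_{gh}|\ge1/(4CN^2)$. For this pair,

$$|x_{ij}-g\tau|,\ |x_{i'j'}-h\tau|\le36sC^2N^2\delta<\tau/2.$$

Thus the integers nearest to the $s^2$ numbers $x_{ij}/\tau$ are vertices, and every two of them are adjacent. They form a clique of size $s^2$. ∎

## References

Austrin, P., Guruswami, V. and Håstad, J. (2017). $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing* 46, 1554–1573.

Bafna, M., Minzer, D. and Vyas, N. (2024). Quasi-linear size PCPs with small soundness from HDX. With an appendix by Z. Yun. arXiv:2407.12762.

Barvinok, A. I. (1993). Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry* 10, 1–13.

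Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Bellare, M., Goldreich, O. and Sudan, M. (1998). Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing* 27, 804–915.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192–236.

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 1346–1367.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika* 91, 729–737.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Annals of Statistics* 44, 113–152.

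Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Grigoriev, D. and Pasechnik, D. V. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity* 14, 20–52.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* 48, 798–859.

Huang, Z. and Ferrari, D. (2017). Fast construction of efficient composite likelihood equations. arXiv:1709.03234.

Huang, Z. and Ferrari, D. (2021). Fast construction of optimal composite likelihoods. arXiv:2106.05219.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Khot, S. (2002). On the power of unique 2-prover 1-round games. *Proceedings of the 34th ACM Symposium on Theory of Computing*, 767–775.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics* 80, 221–239.

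Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. *Statistica Sinica* 21, 71–105.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* 40, 89–93.

O'Donnell, R., Wu, Y. and Zhou, Y. (2011). Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *Proceedings of the 26th IEEE Conference on Computational Complexity*, 23–33.

Pace, L., Salvan, A. and Sartori, N. (2019). Efficient composite likelihood for a scalar parameter of interest. *Stat* 8, e222.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13, 255–299.

Simon, H.-U. (1983). A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *Lecture Notes in Computer Science* 158, 439–444.

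Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica* 21, 5–42.

Watson, G. S. (1955). Serial correlation in regression analysis I. *Biometrika* 42, 327–341.
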